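# An Eidelheit-type theorem for convex infinite optimization duality

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a family of continuous convex constraint functions on a Fréchet space, we ask when the Lagrangian dual with finitely supported multipliers remains exact under perturbations of the constraints. We give a necessary and sufficient condition when each constraint depends on finitely many continuous linear forms. This class contains the linear infinite problems and all continuous convex problems on $\mathbb{R}^n$ and $\mathbb{R}^{\mathbb{N}}$. The condition involves only the domains of the conjugates of the constraints, requires no compact level set, and reduces to Eidelheit's condition for linear equations. It is equivalent to zero duality gap for every continuous convex objective and every translation of the epigraphs of the constraints under which the finite subsystems satisfy a Slater condition with common margins. For affine and convex polynomial constraints, it characterizes zero duality gap for all right-hand sides without any Slater condition, apart from the case where both problems are infeasible. For countably many constraints of arbitrary rank on a reflexive Banach space, whose cofinite subsystems have linear recession cones, a compactness condition is shown to be necessary and sufficient. Finally, we characterize the linear systems having dual attainment for all consistent right-hand sides and all bounded linear objectives.

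**Keywords** Convex infinite programming · Duality · Fréchet spaces · Mittag-Leffler procedure

**Mathematics Subject Classification** Primary 90C25; Secondary 90C34 · 49N15 · 46A04

## 1 Introduction

Given a real Fréchet space $X$, an arbitrary non-empty index set $T$, and continuous convex functions $f,f_t:X\to\mathbb{R}$, $t\in T$, let us associate with each $z\in X^T$ and $\mu\in\mathbb{R}^T$ the *convex infinite problem*

$$(P^{z,\mu})\quad \inf_x f(x),\ \text{ s.t. } f_t(x+z_t)+\mu_t\le 0,\ t\in T,$$

and its *Lagrangian dual*

$$(D^{z,\mu})\quad \sup_\lambda\ \inf_{x\in X}\Big(f(x)+\sum_{t\in T}\lambda_t\big(f_t(x+z_t)+\mu_t\big)\Big),\ \text{ s.t. } \lambda\in\mathbb{R}^{(T)}_+,$$

where $\mathbb{R}^{(T)}_+$ is the cone of non-negative functions on $T$ with finite support. The constraint system is denoted by $\sigma^{z,\mu}$, and $z$ is omitted when it is null. One always has $\sup(D^{z,\mu})\le\inf(P^{z,\mu})$.

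For finite $T$, the Slater condition turns this inequality into an equality. For infinite $T$ it does not, even for linear problems in the plane (see [11, Example 1.1]). One may then modify the dual [11] or relax the primal [4]. One may also test each instance, by a closedness criterion ([5], [9, Theorems 1 and 3]) or, for linear semi-infinite problems, by Fourier–Motzkin elimination [2].

Conditions on the data that work for all right-hand sides belong to the tradition of the Helly and Clark–Duffin theorems ([6,12], [14, Sect. 21]). A general result of this kind is due to Goberna, López and Volle [9, Theorem 2 and Corollary 5]. If some Lagrangian is weakly inf-locally-compact and the common recession cone of the data is a linear space, then, for every $\mu$, either $\min(P^\mu)=\sup(D^\mu)\in\mathbb{R}$ or both values are $+\infty$. This raises the question of determining exactly which families $\{f_t\}$ have a duality theory valid for all perturbations. For finite dimensional conic problems, the analogous property is studied in [15] under the name of *universal duality*.

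The case of linear equations shows that the answer cannot be compactness alone. Toeplitz [16] proved that a row-finite system of equations in $\mathbb{R}^{\mathbb{N}}$ is solvable as soon as its finite subsystems are. Eidelheit ([7], see also [13, Chap. 26]) proved that, for linearly independent $a_n\in X^*$, the equations $\langle a_n,x\rangle=r_n$ are solvable for all $r$ if and only if, for each neighborhood $U$ of the origin, the elements of $\operatorname{span}\{a_n\}$ that are bounded on $U$ form a finite dimensional space.

We obtain the corresponding theorem for convex inequalities. Let

$$B_t:=\operatorname{cone}\operatorname{dom}f_t^*,\qquad B_S:=\sum_{t\in S}B_t\quad(S\subset T),$$

where only finite sums are taken and $B_\emptyset=\{0\}$. A *selection* is a family $(u_t)_{t\in T}$ with $u_t\in B_t$ and only finitely many non-zero terms. Our condition is the following.

**(E)** *For every neighborhood $U$ of the origin there is a finite set $S\subset T$ such that, for every selection $(u_t)$,*

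$$\sum_{t\in T}u_t\ \text{ is bounded on } U\quad\Longrightarrow\quad-\sum_{t\notin S}u_t\in B_S .$$

We say that $(z,\mu)$ is *qualified* if there exists $\varepsilon\in\,]0,+\infty[^T$ such that every finite subsystem of $\sigma^{z,\mu+\varepsilon}$ is consistent. This follows from the Slater condition and coincides with it for finite $T$. We consider three properties of the family $\{f_t\}$, in which $f$ ranges over all continuous convex functions on $X$:

- **(U1)** $\sigma^{z,\mu}$ is consistent for every qualified $(z,\mu)$.
- **(U2)** $\inf(P^{z,\mu})=\sup(D^{z,\mu})$ for every qualified $(z,\mu)$ and every $f$.
- **(U3)** For all $z$, $\mu$ and $f$ such that $\sup(D^{z,\mu})>-\infty$,
$$\sup(D^{z,\mu})=\sup_{\varepsilon\in]0,+\infty[^T}\inf(P^{z,\mu-\varepsilon}).$$

All three hold when $T$ is finite. For infinite $T$, limiting formulas such as (U3) fail in general [10, Example 1.2].

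Our main result, Theorem 2, states that *each of* (U1), (U2), (U3) *is equivalent to* (E) *whenever every $f_t$ depends on finitely many continuous linear forms*. The objective is not subject to this restriction. As in [9, Corollary 5], the perturbed problems are not assumed to be consistent, and the necessity of (E) makes use of inconsistent ones. Unlike [9], we work with real-valued continuous data on a Fréchet space, so our results do not contain those of that paper.

The paper is organized as follows. Section 2 proves an existence theorem for arbitrary continuous convex constraints (Theorem 1). It combines weak compactness along a subspace of $X^*$ with the classical Mittag-Leffler procedure (see [17]) in the remaining directions. Section 3 contains the main result. In Sect. 4 we remove the translations and the qualification for a class of constraints that includes convex polynomials, and obtain primal attainment for objectives of the same class (Theorem 3). Section 5 deals with countably many constraints of arbitrary rank on a reflexive Banach space. There, under a linearity assumption on recession cones, compactness turns out to be necessary (Theorem 4). The last section is devoted to linear problems, for which we also characterize dual attainment (Theorem 5).

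## 2 The Mittag-Leffler property

We first fix the notation. Let $p_1\le p_2\le\cdots$ be seminorms defining the topology of $X$, and set

$$\|u\|_k:=\sup\{|\langle u,x\rangle|:p_k(x)\le1\},\qquad X_k^*:=\{u\in X^*:\|u\|_k<+\infty\}.$$

The $X_k^*$ form an increasing sequence of Banach spaces with union $X^*$. In (E), it suffices to consider the requirement $\sum_t u_t\in X_k^*$ for each $k$.

We denote by $\mathcal{C}(X)$ the class of real-valued continuous convex functions on $X$. Each $g\in\mathcal{C}(X)$ is bounded above on a $p_k$-ball for some $k$. It is then $p_k$-continuous, and $\operatorname{dom}g^*\subset X_k^*$. Moreover, $g$ is the supremum of the affine functions $\langle a,\cdot\rangle-g^*(a)$, $a\in\operatorname{dom}g^*$.

Every element of $B_t$ has the form $\lambda a$ with $\lambda\ge0$ and $a\in\operatorname{dom}f_t^*$. Once $(z,\mu)$ is given, we write $g_t:=f_t(\cdot+z_t)+\mu_t$. Observe that $\operatorname{dom}g_t^*=\operatorname{dom}f_t^*$.

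We will use two standard consequences of separation. The second one is essentially [10, Proposition 2.1].

**Lemma 1** *Let $\varphi_1,\dots,\varphi_m\in\mathcal{C}(X)$, let $M$ be a $w^*$-closed subspace of $X^*$, and let $A$ be a translate of $M^\perp$. If no $x\in A$ satisfies $\varphi_i(x)<0$ for all $i$, then there exist $\lambda\in\mathbb{R}^m_+\setminus\{0\}$ and $a_i\in\operatorname{dom}\varphi_i^*$ such that*

$$\sum_i\lambda_ia_i\in M\quad\text{and}\quad\sum_i\lambda_i\big(\langle a_i,x\rangle-\varphi_i^*(a_i)\big)\ge0\ \text{ for all }x\in A .$$

*Proof* The Fan–Glicksberg–Hoffman theorem [8] gives $\lambda\in\mathbb{R}^m_+\setminus\{0\}$ with $\sum_i\lambda_i\varphi_i\ge0$ on $A$. Let $\mathrm{i}_A$ be the indicator function of $A$. Since the $\varphi_i$ are continuous, the conjugate of $\mathrm{i}_A+\sum_i\lambda_i\varphi_i$ is the exact infimal convolution of the conjugates [18, Theorem 2.8.7]. Evaluating it at the origin, we get $a_i\in\operatorname{dom}\varphi_i^*$ with

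$$\mathrm{i}_A^*\Big(-\sum_i\lambda_ia_i\Big)+\sum_i\lambda_i\varphi_i^*(a_i)\le0 .$$

Finally, $\mathrm{i}_A^*(v)$ is finite only for $v\in M$, and it then equals $\langle v,x\rangle$ for each $x\in A$. □

**Lemma 2** *Let $\sup(D^{z,\mu})\le\beta\in\mathbb{R}$. Assume that $\sup(D^{z,\mu})>-\infty$, or that every finite subsystem of $\sigma^{z,\mu}$ is consistent. Then*

$$\{f<\beta+\delta;\ g_t<\delta,\ t\in S\}\ \text{ is consistent for all finite }S\subset T\text{ and all }\delta>0.\tag{2.1}$$

*Proof* Otherwise, [8] gives non-negative multipliers, not all null, such that

$$\lambda_0(f-\beta-\delta)+\sum_{t\in S}\lambda_t(g_t-\delta)\ge0\ \text{ on }X.$$

If $\lambda_0>0$, then $\sup(D^{z,\mu})\ge\beta+\delta$, which is false. So $\lambda_0=0$ and $\sum_t\lambda_tg_t\ge\delta\sum_t\lambda_t>0$ on $X$. The subsystem indexed by $S$ is thus inconsistent, and the dual objective must be finite at some $\bar\lambda$. But then it tends to $+\infty$ along $\bar\lambda+s\lambda$ as $s\to+\infty$, a contradiction. □

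**Definition 1** An increasing sequence $(M_n)$ of $w^*$-closed subspaces of $X^*$, with union $M$, is a *Mittag-Leffler sequence* for $\{f_t\}$ if the following conditions hold:

- (H1) For each $n$, the quotient $X/M_n^\perp$ is a reflexive Banach space, and $M_n\subset B_S$ for some finite $S\subset T$.
- (H2) For each $k$ there exist a finite set $S_k\subset T$ and an integer $n_k$ such that, for every $w\in X_k^*$ and every selection $(u_t)$,
$$w+\sum_{t\in T}u_t\in M\quad\Longrightarrow\quad w+\sum_{t\in S_k}u_t\in M_{n_k}.$$

Given such a sequence, we set $T_0:=\{t\in T:B_t\subset M_n\text{ for some }n\}$ and $T_1:=T\setminus T_0$.

**Theorem 1** *Let $(M_n)$ be a Mittag-Leffler sequence for $\{f_t\}$, and let $(z,\mu)$, $f\in\mathcal{C}(X)$ and $\beta\in\mathbb{R}$ satisfy* (2.1). *Then, for every $\eta>0$ and every $\varepsilon\in\,]0,+\infty[^T$, there exists $x\in X$ such that*

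$$f(x)\le\beta+\eta\quad\text{and}\quad g_t(x)\le\varepsilon_t,\ t\in T .$$

*The same conclusion holds for $\varepsilon=0$ provided that*

$$\sum_t\lambda_ta_t\notin M\ \text{ whenever }\ 0\ne\lambda\in\mathbb{R}_+^{(T)},\ \operatorname{supp}\lambda\subset T_1,\ a_t\in\operatorname{dom}f_t^* .\tag{2.2}$$

*Proof* *Step 1: a limit along $M$.* For each pair $\alpha=(S,\delta)$, choose a solution $x_\alpha$ of the system in (2.1). These pairs are directed by increasing $S$ and decreasing $\delta$. Let $\mathcal{U}$ be an ultrafilter containing all the tails of this directed set.

Fix $n$, and let $\Pi_n:X\to Y_n:=X/M_n^\perp$ be the quotient map, so that $Y_n^*=M_n$. Take a finite $S$ with $M_n\subset B_S$. By the Fenchel inequality, every element of $M_n$ is bounded above on $Q:=\bigcap_{t\in S}[g_t\le1]$. Hence $\Pi_n(Q)$ is bounded, and so relatively weakly compact. Since $x_\alpha\in Q$ eventually, $\Pi_nx_\alpha$ has a weak limit $y_n$ along $\mathcal{U}$. The sets

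$$A_n:=\Pi_n^{-1}(y_n)=\Big\{x\in X:\langle v,x\rangle=\lim_{\mathcal{U}}\langle v,x_\alpha\rangle\text{ for all }v\in M_n\Big\}$$

form a decreasing sequence of non-empty closed affine manifolds.

*Step 2: each system in* (2.1) *has a solution in each $A_n$.* Given a finite set $S$, let $\varphi$ be the maximum of $f-\beta$ and the $g_t$, $t\in S$, and let

$$m(y):=\inf\{\varphi(x):\Pi_nx=y\},\quad y\in Y_n.$$

This convex function is bounded above near every point, because $\Pi_n$ is open. It is therefore identically $-\infty$, or real-valued and continuous. In both cases it is weakly lower semicontinuous. As $m(\Pi_nx_\alpha)\le\varphi(x_\alpha)$ and $\limsup_\alpha\varphi(x_\alpha)\le0$, we get $m(y_n)\le0$, which is the claim.

If $t\in T_0$ and $B_t\subset M_n$, then $g_t$ is constant on $A_n$. Consequently,

$$g_t\le0\ \text{ on }\ \bigcap_nA_n\quad\text{for all }t\in T_0.\tag{2.3}$$

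For finite $S\subset T_1$ we now define

$$G(S,n):=\{x\in A_n:g_t(x)<\varepsilon_t,\ t\in S\},$$

and we claim that

$$G(S,n)\cap[f<\beta+\eta]\ne\emptyset.\tag{2.4}$$

For positive $\varepsilon$, or for $S=\emptyset$, this has just been proved. Suppose that $\varepsilon=0$ and (2.2) holds. By Lemma 1 there is $y\in A_n$ with $g_t(y)<0$, $t\in S$. Choose $\theta\in\,]0,1[$ with $\theta(f(y)-\beta)<\eta/2$, and then $\delta\in\,]0,\eta/2[$ with $\delta+\theta g_t(y)<0$, $t\in S$. If $x\in A_n$ solves the system in (2.1), then $(1-\theta)x+\theta y$ belongs to the set in (2.4).

*Step 3: density.* Put $S_k':=S_k\cap T_1$. We claim that, for every finite $S$ with $S_k'\subset S\subset T_1$ and every $n\ge n_k$,

$$G(S,n)\ \text{ is }p_k\text{-dense in }\ G(S_k',n_k).\tag{2.5}$$

Otherwise there are $x_0\in G(S_k',n_k)$ and $\rho>0$ such that the functions

$$\varphi_0:=p_k(\cdot-x_0)-\rho,\qquad\varphi_t:=g_t-\varepsilon_t,\ t\in S,$$

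are not simultaneously negative at any point of $A_n$. Lemma 1 provides non-negative multipliers $\lambda_0,\lambda_t$, not all null, and continuous affine functions $\ell_0\le\lambda_0\varphi_0$ and $\ell_t\le\lambda_t\varphi_t$ whose sum is non-negative on $A_n$. Their slopes $w\in X_k^*$ and $u_t\in B_t$ satisfy $w+\sum_{t\in S}u_t\in M_n$.

By (H2), the slope of $\ell:=\ell_0+\sum_{t\in S_k'}\ell_t$ lies in $M_{n_k}$, so $\ell$ is constant on $A_{n_k}$. Using (2.4), take $x_1\in G(S,n)\subset A_n\subset A_{n_k}$. Then $\ell(x_1)=\ell(x_0)$, and

$$0\le\ell(x_0)+\sum_{t\in S\setminus S_k'}\ell_t(x_1)\le-\lambda_0\rho+\sum_{t\in S_k'}\lambda_t\varphi_t(x_0)+\sum_{t\in S\setminus S_k'}\lambda_t\varphi_t(x_1)<0 .$$

This contradiction proves (2.5).

*Step 4: iteration.* Let $G_k:=G(S_1'\cup\dots\cup S_k',\max\{k,n_1,\dots,n_k\})$. These sets decrease, and $G_{k+1}$ is $p_k$-dense in $G_k$ by (2.5). Choose $k_0$ such that $f$ is $p_{k_0}$-continuous. Starting from (2.4), we find recursively, for $k\ge k_0$, points

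$$x_k\in G_k\cap[f<\beta+\eta]\quad\text{with}\quad p_k(x_{k+1}-x_k)<2^{-k}.$$

They form a Cauchy sequence. Its limit $x$ belongs to every $A_n$, and it satisfies $f(x)\le\beta+\eta$ and $g_t(x)\le\varepsilon_t$ for all $t\in\bigcup_kS_k'$.

In view of (2.3), it remains to check that $T_1\subset\bigcup_kS_k$. Let $t\notin\bigcup_kS_k$, and take $k$ with $B_t\subset X_k^*$. For $u\in B_t$, apply (H2) to $w=-u$ and to the selection whose only term is $u_t=u$. We obtain $u\in M_{n_k}$, so that $t\in T_0$. □

**Corollary 1** *If $\{f_t\}$ has a Mittag-Leffler sequence, then* (U2) *and* (U3) *hold. For any family in $\mathcal{C}(X)$, each of* (U2) *and* (U3) *implies* (U1).

*Proof* In (U3), the inequality $\le$ follows from weak duality for $(P^{z,\mu-\varepsilon})$, by fixing $\lambda$ and letting $\varepsilon$ tend to $0$. If $\beta:=\sup(D^{z,\mu})$ is finite, the reverse inequality follows from Lemma 2 and Theorem 1.

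For (U2), let $(z,\mu)$ be qualified with margins $\varepsilon$, and let $\sup(D^{z,\mu})\le\beta\in\mathbb{R}$. Theorem 1, applied to $(z,\mu+\varepsilon)$ and the null objective, gives $\bar x$ with $g_t(\bar x)\le-\varepsilon_t/2$ for all $t$. Given $\theta\in\,]0,1[$, Lemma 2 and Theorem 1 give $x$ with $f(x)\le\beta+\theta$ and $g_t(x)\le\theta\varepsilon_t/2$ for all $t$. The point $(1-\theta)x+\theta\bar x$ is feasible, so

$$\inf(P^{z,\mu})\le(1-\theta)(\beta+\theta)+\theta f(\bar x).$$

Letting $\theta\downarrow0$ proves (U2).

For the last assertion take $f\equiv0$. If $(z,\mu)$ is qualified with margins $\varepsilon$, then $\sup(D^{z,\mu})=\sup(D^{z,\mu+\varepsilon})=0$. Either (U2), or (U3) applied to $(z,\mu+\varepsilon)$, yields $\inf(P^{z,\mu})=0$. □

## 3 The zero duality gap property

### 3.1 Constraints of finite rank

We say that $g\in\mathcal{C}(X)$ has *finite rank* if $\operatorname{dom}g^*$ spans a finite dimensional space. Equivalently, $g$ is a convex function of finitely many continuous linear forms. On $\mathbb{R}^n$ and on $\mathbb{R}^{\mathbb{N}}$ the spaces $X_k^*$ are finite dimensional, so every $g\in\mathcal{C}(X)$ has finite rank.

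We set $V_t:=\operatorname{span}B_t$ and

$$L:=B_T\cap(-B_T).$$

The subspace $L$ is a face of the convex cone $B_T$:

$$u,v\in B_T,\ \ u+v\in L\quad\Longrightarrow\quad u,v\in L.\tag{3.1}$$

Indeed, $-u=v-(u+v)\in B_T$. No closure is taken in the definition of $L$.

**Proposition 1** *Assume that every $f_t$ has finite rank. Then* (E) *holds if and only if the following statements hold for every $k$:*

- (E1) *$L\cap X_k^*$ is finite dimensional.*
- (E2) *There is a finite set $S_k\subset T$ such that every selection with $\sum_tu_t\in X_k^*$ satisfies $u_t\in L$ for all $t\notin S_k$.*

*In this case $M_n:=L\cap X_n^*$ is a Mittag-Leffler sequence, with $M=L$ and $T_0=\{t:B_t\subset L\}$.*

*Proof* Let $S$ be given by (E) for $X_k^*$. If $\sum_tu_t\in X_k^*$, then $\sum_{t\notin S}u_t\in L$, and (E2) follows from (3.1). Moreover, $\sum_tu_t\in B_S-B_S$, which is finite dimensional. This gives (E1).

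Conversely, assume (E1) and (E2), and choose $n_k\ge k$ with $B_{S_k}\subset X^*_{n_k}$. Each $M_n$ is the convex cone generated by finitely many elements of $B_T$, so (H1) holds. Take a finite $S\supset S_k$ with $M_{n_k}\subset B_S$. If $\sum_tu_t\in X_k^*$, then $v:=\sum_{t\notin S_k}u_t\in M_{n_k}$, and

$$-\sum_{t\notin S}u_t=-v+\sum_{t\in S\setminus S_k}u_t\in B_S .$$

This proves (E).

To check (H2), let $w\in X_k^*$ and $w+\sum_tu_t\in L$. Write $-(w+\sum_tu_t)=\sum_tv_t$ for a selection $(v_t)$. Then $\sum_t(u_t+v_t)=-w$. By (E2) and (3.1), $u_t\in L$ for $t\notin S_k$. Hence $w+\sum_{t\in S_k}u_t\in L\cap X^*_{n_k}$. □

The following subclass will be studied in Sect. 4.

**Definition 2** A function $g\in\mathcal{C}(X)$ is *regular* if it has finite rank and $\operatorname{dom}g^*$ is open in its affine hull.

If $f_t$ is regular, then

$$\text{either }B_t\subset L\quad\text{or}\quad L\cap\operatorname{dom}f_t^*=\emptyset.\tag{3.2}$$

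In fact, let $a\in L\cap\operatorname{dom}f_t^*$ and $a'\in\operatorname{dom}f_t^*$. Then $a=\theta a'+(1-\theta)a''$ for some $a''\in\operatorname{dom}f_t^*$ and $\theta\in\,]0,1[$, and (3.1) gives $a'\in L$.

### 3.2 The main result

**Theorem 2** *Let $X$ be a Fréchet space, and let $\{f_t,\ t\in T\}$ be an arbitrary family of continuous convex functions of finite rank on $X$. Then* (E), (U1), (U2) *and* (U3) *are equivalent.*

*Proof* By Proposition 1 and Corollary 1, we only have to show that (U1) fails if (E1) or (E2) fails for some $k$. Since constants can be absorbed into $\mu$, we assume that $f_t(0)=0$, so that $f_t^*\ge0$.

In both cases we shall use a sequence of functionals

$$v_j=\sum_{t\in F_j}\lambda_{jt}a_{jt},\qquad\|v_j\|_k\le1,\tag{3.3}$$

with $F_j$ finite, $\lambda_{jt}>0$ and $a_{jt}\in\operatorname{dom}f_t^*$. Set $\gamma_j:=\sum_{t\in F_j}\lambda_{jt}(f_t^*(a_{jt})+1)$. By the Fenchel inequality, if $f_t(x+z_t)+\nu_t\le1$ for all $t\in F_j$, then

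$$\langle v_j,x\rangle\le\gamma_j-\sum_{t\in F_j}\lambda_{jt}\big(\langle a_{jt},z_t\rangle+\nu_t\big).\tag{3.4}$$

We will choose $z$ and $\nu$ so that the right-hand side is at most $-j$ for every $j$. With $\mu_t:=\nu_t-1$, a solution of $\sigma^{z,\mu}$ would then satisfy $p_k(x)\ge j$ for all $j$. So $\sigma^{z,\mu}$ will be inconsistent, and it will remain to see that $(z,\mu)$ is qualified.

*Case 1:* (E1) *fails.* Take linearly independent $v_j\in L\cap X_k^*$ as in (3.3). Let $\zeta$ be a linear form on $X^*$, not necessarily continuous, with $\zeta(v_j)=-\gamma_j-j$. On each finite dimensional subspace of $X^*$, the form $\zeta$ is represented by a point of $X$. Let $z_t$ represent $-\zeta$ on $V_t$, and let $\nu_t:=0$. The right-hand side of (3.4) equals $\gamma_j+\zeta(v_j)=-j$.

If $S$ is finite and $x$ represents $\zeta$ on $\sum_{t\in S}V_t$, then $f_t(x+z_t)=f_t(0)=0$ for $t\in S$. Hence $(z,\mu)$ is qualified, with $\varepsilon_t=1$.

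*Case 2:* (E2) *fails.* We can choose recursively functionals as in (3.3), together with indices

$$t_j\in F_j\setminus(F_1\cup\dots\cup F_{j-1})\quad\text{such that}\quad a_{jt_j}\notin L .$$

Put $(z_t,\nu_t):=(0,0)$ for $t\notin\{t_1,t_2,\dots\}$. The set $F_j$ contains no $t_i$ with $i>j$. We may therefore choose $(z_{t_j},\nu_{t_j})$ recursively so that the right-hand side of (3.4) is at most $-j$, while keeping

$$\langle a,z_t\rangle+\nu_t=0\quad\text{for all }t\in T\text{ and }a\in L\cap\operatorname{dom}f_t^*.\tag{3.5}$$

For this purpose, take $\nu_{t_j}=0$ and let $z_{t_j}$ be a large multiple of a vector that annihilates $L\cap V_{t_j}$ and on which $a_{jt_j}$ is positive.

Let $\varphi_t:=f_t(\cdot+z_t)+\nu_t-\frac12$, and suppose that some finite system $\{\varphi_t<0,\ t\in S\}$ is inconsistent. Lemma 1, with $M=\{0\}$, gives $\lambda\ne0$ and $a_t\in\operatorname{dom}f_t^*$ such that

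$$\sum_t\lambda_ta_t=0\quad\text{and}\quad\sum_t\lambda_t\varphi_t^*(a_t)\le0.$$

By (3.1), $a_t\in L$ whenever $\lambda_t>0$. For these indices (3.5) yields $\varphi_t^*(a_t)=f_t^*(a_t)+\frac12\ge\frac12$, a contradiction. Thus $(z,\mu)$ is qualified, with $\varepsilon_t=\frac12$. □

*Remark 1* If the $f_t$ are regular, Case 2 needs no translations. Indeed, $L\cap\operatorname{dom}f_{t_j}^*=\emptyset$ by (3.2), so we may take $z_{t_j}=0$ and $\nu_{t_j}$ large.

*Remark 2* Condition (E) depends only on the cones $B_t$. Consider, for instance, infinitely many linear matrix inequalities $\lambda_{\max}(A_tx+b_t)\le0$, where each $A_t$ is a continuous linear map into a space of symmetric matrices. Then $B_t$ is the image of the positive semidefinite cone under $A_t^*$, whatever $b_t$ may be. Translations and constants only modify $b_t$. So (E) is necessary and sufficient for zero duality gap for all continuous convex objectives and all qualified right-hand sides $(b_t)$.

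The next example shows that the recession cone does not detect (E).

*Example 1* On $X=\mathbb{R}^{\mathbb{N}}$, consider the functions $x_n^2-x_{n+1}$, $n\ge1$, together with infinitely many copies of $-x_1$. The cone associated with $x_n^2-x_{n+1}$ is

$$\{\alpha e_n-\lambda e_{n+1}:\alpha\in\mathbb{R},\ \lambda>0\}\cup\{0\}.$$

If the sum of a selection lies in $\operatorname{span}\{e_1,\dots,e_k\}$, then its terms in these cones vanish for $n\ge k$. Here $L=\{0\}$, and (E2) fails because of the copies of $-x_1$. If we add the single function $x_1$, then $L=\mathbb{R}e_1$ and (E) holds.

In both cases the common recession cone is $\{0\}$. In both cases, for any $f\in\mathcal{C}(X)$, each non-empty sublevel set of a Lagrangian contains an infinite dimensional affine manifold, so the compactness assumption of [9] fails.

Neither finite rank nor metrizability can be removed from Theorem 2.

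*Example 2* On $X=\ell_2$, consider $f_0(x)=\sum_nx_n^2/n^2$ and the functions $\pm x_n$, $n\ge1$. Since $B_0$ contains all finitely supported sequences, (E) holds with $S=\{0\}$. The system

$$f_0(x)\le3,\qquad\tfrac12\le x_n\le\tfrac32,\ n\ge1,$$

is qualified, as the points $e_1+\dots+e_N$ show. It has no solution in $\ell_2$.

*Example 3* Let $I$ be a set. On the complete locally convex space $\mathbb{R}^{\mathbb{N}}\times\mathbb{R}^I$, consider the inequalities $x_n+y_i\ge\phi_i(n)$, $(n,i)\in\mathbb{N}\times I$. Condition (E) holds, because a selection whose sum is bounded on a given neighborhood is supported in a fixed finite set. All finite subsystems are consistent, whatever the $\phi_i$.

The whole system is consistent exactly when one sequence eventually dominates every $\phi_i$. Hence (U1) holds if and only if $|I|$ is less than the bounding number $\mathfrak{b}$. This is false for $|I|=2^{\aleph_0}$, and independent of ZFC for $|I|=\aleph_1$ (see [3]).

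## 4 The min-sup property

Every convex polynomial $g$ in finitely many continuous linear forms is regular. Indeed, the recession function $g_\infty$ is finite at $d$ only if $s\mapsto g(sd)$ is affine, and then $g_\infty(-d)=-g_\infty(d)$. So $g_\infty$, which is the support function of $\operatorname{dom}g^*$, is linear on its domain, and this domain is a subspace. The closure of $\operatorname{dom}g^*$ is thus a finite dimensional affine manifold. Being convex, $\operatorname{dom}g^*$ coincides with that manifold.

For regular constraints, right-hand side perturbations suffice and no qualification is needed. We will use the following fact.

**Lemma 3** *Let $(v_j)$ be linearly independent in the unit ball of $X_k^*$, let $0<\delta_j\le2^{-j}$, and let $W\subset X^*$ be a subspace of countable dimension. Then $\sum_j\theta_jv_j\notin W$ for some $\theta_j\in[0,\delta_j]$.*

*Proof* These sums form a compact convex set $Z\subset X_k^*$ with infinite dimensional span. If $Z\subset W$, Baire's theorem gives a finite dimensional subspace containing a non-empty relatively open part of $Z$. By convexity it contains $Z$, which is impossible. □

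**Theorem 3** *Assume that every $f_t$ is regular. The following statements are equivalent:*

- (i) *Condition* (E) *holds.*
- (ii) *For every $\mu\in\mathbb{R}^T$ and every $f\in\mathcal{C}(X)$, one has $\inf(P^\mu)=\sup(D^\mu)$, unless $\inf(P^\mu)=+\infty$ and $\sup(D^\mu)=-\infty$.*
- (iii) *For every $\mu\in\mathbb{R}^T$ and every regular $f$ with $\sup(D^\mu)\in\mathbb{R}$, one has $\min(P^\mu)=\sup(D^\mu)$.*

*Proof* Assume (i), and use the Mittag-Leffler sequence of Proposition 1. By (3.1) and (3.2), condition (2.2) holds. Outside the exceptional case in (ii), Lemma 2 applies to every real $\beta\ge\sup(D^\mu)$. Theorem 1 with $\varepsilon=0$ then gives $\inf(P^\mu)\le\beta$, and (ii) follows.

For (iii), add $f$ to the family under a new index $0$. The enlarged family still satisfies (E). Indeed, suppose that $\operatorname{dom}f^*\subset X^*_{k_0}$. If $u_0+\sum_{t\in T}u_t\in X_k^*$, then $\sum_{t\in T}u_t\in X^*_{\max\{k,k_0\}}$, so it suffices to add the index $0$ to the finite set given by (E) at that level.

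Put $g_0:=f-\sup(D^\mu)$. By Lemma 2, the enlarged system satisfies (2.1) for the null objective and $\beta=0$. Theorem 1 with $\varepsilon=0$ gives a feasible $x$ with $f(x)\le\sup(D^\mu)$, which proves (iii).

Assume now that (E) fails, and normalize $f_t(0)=0$. We construct $\mu$ and a convex polynomial objective of finite rank with $\sup(D^\mu)=0<\inf(P^\mu)$. This contradicts both (ii) and (iii). If (E2) fails, take $f\equiv0$ and the $\mu$ provided by Remark 1.

If (E1) fails, take $v_j$ and $\gamma_j$ as in Case 1 of the proof of Theorem 2, and let $W$ be the span of the $V_t$, $t\in\bigcup_jF_j$. By Lemma 3 there is

$$v=\sum_j\theta_jv_j\notin W,\qquad0\le\theta_j\le2^{-j}/(1+\gamma_j).$$

Choose a linear form $\zeta$ on $X^*$ that vanishes on $W$ and satisfies $\zeta(v)=2$. Let $y_t\in X$ represent $\zeta$ on $V_t$, and define

$$\mu_t:=-f_t(y_t),\qquad f(x):=(\langle v,x\rangle-2)^2 .$$

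For $t\in\bigcup_jF_j$ one has $\mu_t=0$. By (3.4), every feasible $x$ satisfies $\langle v_j,x\rangle\le\gamma_j$ for all $j$, and so $\langle v,x\rangle\le1$. Hence $\inf(P^\mu)\ge1$.

On the other hand, let $S$ be finite. A point representing $\zeta$ on $\mathbb{R}v+\sum_{t\in S}V_t$ satisfies the constraints indexed by $S$, and $f$ vanishes there. As $f\ge0$, we conclude that $\sup(D^\mu)=0$. □

*Remark 3* Some regularity is needed. The single function $e^{-x}$ on $\mathbb{R}$ satisfies (E), but (ii) and (iii) fail for $f\equiv0$ and $\mu=0$.

## 5 Constraints of infinite rank

The hypotheses of [9, Theorem 2] include a linear recession cone and a compactness condition. We now show that, when the former persists after deleting finitely many constraints, a compactness condition is unavoidable. For finite $S\subset T$, let

$$R_S:=\bigcap_{t\notin S}[(f_t)_\infty\le0],$$

with $R_S=X$ if $S=T$. This is the negative polar cone of $B_{T\setminus S}$.

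**Theorem 4** *Let $X$ be a reflexive Banach space, let $T$ be countable, and let $f_t\in\mathcal{C}(X)$, $t\in T$. Assume that $R_S$ is a linear space for every finite $S$ containing a given finite set $S_0$. Then each of* (U1), (U2), (U3) *is equivalent to the following condition:*

**(K)** *For some finite $S\supset S_0$, the image of $\bigcap_{t\in S}[f_t\le f_t(0)+1]$ in $X/R_S$ is bounded, that is, relatively weakly compact.*

*Proof* Let $S$ be finite, let $h_t=f_t(\cdot+z_t)+\nu_t$, and suppose that $O:=\bigcap_{t\in S}[h_t<0]$ is non-empty. We first observe that

$$u\in X^*\text{ is bounded above on }O\quad\Longleftrightarrow\quad u\in B_S.\tag{5.1}$$

The implication $\Leftarrow$ comes from the Fenchel inequality. For $\Rightarrow$, apply Lemma 1, with $M=\{0\}$, to the $h_t$ and to $\sup_Ou-u$. The multiplier of the last function is positive because $O\ne\emptyset$, and so $u\in B_S$.

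By (5.1) and the uniform boundedness principle, (K) means that $R_S^\perp\subset B_S$ for some finite $S\supset S_0$. Moreover, by reflexivity, $R_S^\perp$ is the norm closure of $B_{T\setminus S}$.

If (K) holds, then the constant sequence $M_n:=R_S^\perp$ is a Mittag-Leffler sequence, with $S_k=S$. Corollary 1 gives (U1)–(U3).

Assume that (K) fails. Then $T$ is infinite, say $T=\{\tau_1,\tau_2,\dots\}$. We construct increasing finite sets $I_j\supset S_0\cup\{\tau_1,\dots,\tau_j\}$, functions $h_t=f_t(\cdot+z_t)+\nu_t$ and numbers $\varepsilon_t>0$, $t\in I_j$, such that, for $j\ge1$,

$$\bigcap_{t\in I_j}[h_t<0]\ne\emptyset\quad\text{and}\quad\bigcap_{t\in I_j}[h_t\le\varepsilon_t]\subset\{x:\|x\|>j\}.\tag{5.2}$$

Start with $I_0:=S_0$, and with $h_t:=f_t-f_t(0)-1$ and $\varepsilon_t:=1$ for $t\in I_0$.

Given $I_{j-1}$, let $S:=I_{j-1}\cup\{\tau_j\}$. If $\tau_j$ is a new index, put $z_{\tau_j}:=0$ and $\varepsilon_{\tau_j}:=1$, and take $\nu_{\tau_j}$ so negative that $O:=\bigcap_{t\in S}[h_t<0]$ is non-empty.

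Since (K) fails, there is $v\in R_S^\perp$ with $-v\notin B_S$. By (5.1), some $y\in O$ satisfies $\langle v,y\rangle<-j\|v\|$. Approximating $v$ in norm, we find a finite set $F\subset T\setminus S$, a functional $w=\sum_{t\in F}\lambda_ta_t$ with $\lambda_t>0$ and $a_t\in\operatorname{dom}f_t^*$, and $\delta>0$, such that

$$\langle w,y\rangle+3\delta\sum_{t\in F}\lambda_t<-j\|w\| .$$

For $t\in F$, choose $y_t$ with $f_t(y_t)+f_t^*(a_t)<\langle a_t,y_t\rangle+\delta$, and set

$$h_t(x):=f_t(x-y+y_t)-f_t(y_t)-\delta,\qquad\varepsilon_t:=\delta .$$

Then $h_t(y)<0$ for all $t\in I_j:=S\cup F$. If $t\in F$ and $h_t(x)\le\delta$, the Fenchel inequality gives $\langle a_t,x-y\rangle<3\delta$. If this holds for all $t\in F$, then $\langle w,x\rangle<-j\|w\|$, and so $\|x\|>j$. This proves (5.2).

Finally, let $\mu_t:=\nu_t-\varepsilon_t$. By (5.2), the pair $(z,\mu)$ is qualified and $\sigma^{z,\mu}$ is inconsistent. Thus (U1) fails, and so do (U2) and (U3), by Corollary 1. □

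*Remark 4* Reflexivity cannot be omitted. On $c_0$, a sequence of copies of the norm satisfies (K), with $R_S=\{0\}$. The system $\|x-2e_n\|\le\frac32$, $n\ge1$, is nevertheless qualified and inconsistent.

## 6 Linear infinite problems

Let $X$ again be a Fréchet space. Given $a_t\in X^*$, $t\in T$, write $\Lambda\lambda:=\sum_t\lambda_ta_t$. For $c\in X^*$ and $r\in\mathbb{R}^T$, we consider

$$(P)\quad\inf_x\langle c,x\rangle,\ \text{ s.t. }\langle a_t,x\rangle\le r_t,\ t\in T,$$

with constraint system $\sigma_r$, and its *Haar dual*

$$(D^\#)\quad\sup_\lambda\ -\sum_t\lambda_tr_t,\ \text{ s.t. }\lambda\in\mathbb{R}_+^{(T)},\ \Lambda\lambda=-c,$$

which has the same value as the Lagrangian dual. Here $B_t=\mathbb{R}_+a_t$. We also set

$$Z_k:=\{\lambda\in\mathbb{R}^{(T)}_+:\Lambda\lambda\in X_k^*\}.$$

**Corollary 2** *The following statements are equivalent:*

- (i) *For every $k$ there is a finite $S\subset T$ such that $-\sum_{t\notin S}\lambda_ta_t\in\operatorname{cone}\{a_t,\ t\in S\}$ for all $\lambda\in Z_k$.*
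- (ii) *For every $r$, the system $\sigma_r$ is consistent if and only if $\sum_t\lambda_tr_t\ge0$ for all $\lambda\in\mathbb{R}^{(T)}_+$ with $\Lambda\lambda=0$.*
- (iii) *$\min(P)=\sup(D^\#)$ for all $r$ and $c$ such that $\sup(D^\#)\in\mathbb{R}$.*
- (iv) *The cone $\{(\langle a_t,x\rangle)_{t\in T}:x\in X\}+\mathbb{R}_+^T$ is closed in $\mathbb{R}^T$.*

*Proof* Statement (i) is (E), so (i) $\Rightarrow$ (iii) by Theorem 3. Taking $c=0$ gives (iii) $\Rightarrow$ (ii). The multiplier condition in (ii) holds whenever all finite subsystems are consistent, and translations only change $r$. Hence (ii) implies (U1), and then (i) by Theorem 2. Finally, (ii) $\Leftrightarrow$ (iv) is the bipolar theorem. □

Statement (i) thus describes, in terms of the $a_t$, when the closedness criterion of [9, Corollary 8], with $C=X$, holds for all data. We also obtain the exact analogue of Eidelheit's theorem for inequalities.

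**Corollary 3** *The system $\sigma_r$ is consistent for every $r\in\mathbb{R}^T$ if and only if $\Lambda\lambda\ne0$ for all non-zero $\lambda\in\mathbb{R}^{(T)}_+$ and, for every $k$, the set $\bigcup_{\lambda\in Z_k}\operatorname{supp}\lambda$ is finite.*

*Proof* The first condition is necessary, as $r_t\equiv-1$ shows. Under it, $L=\{0\}$ and $a_t\ne0$ for all $t$. So (E1) is trivial, (E2) is the second condition, and the multiplier condition in Corollary 2(ii) is void. □

*Remark 5* For the family $\{\pm a_t\}$ one has $L=B_T$, so (E2) is void and (E1) is Eidelheit's condition. On $\mathbb{R}^{\mathbb{N}}$, (E1) is automatic, which gives Toeplitz's theorem.

*Remark 6* A Fréchet space carries a family that spans an infinite dimensional space and satisfies the statements of Corollary 2 if and only if it is not normable. In a Banach space, (i) forces $-a_t\in B_S$ for all $t\notin S$. In a non-normable space, we can choose $k_1<k_2<\cdots$ and $a_n\in X^*_{k_{n+1}}\setminus X^*_{k_n}$, and Corollary 3 applies.

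*Example 4* Let $T$ be the set of arcs of a countable directed graph, and consider the difference constraints $x_j-x_i\le r_{ij}$, $(i,j)\in T$. For a fixed $r$, such systems are studied in [1].

The functional of an arc belongs to $L$ exactly when the arc lies on a directed cycle. Moreover, a finitely supported flow decomposes into cycles and into paths from its sources to its sinks. So (E) holds if and only if, for any two vertices, the directed paths from one to the other contain altogether only finitely many arcs lying on no directed cycle. By Corollary 2, these are precisely the graphs on which every $r$ without negative cycles admits a solution.

We finish with the inf-max property.

**Theorem 5** *The following statements are equivalent, and they imply those of Corollary 2:*

- (i) *$\inf(P)=\max(D^\#)$ for all $r$ and $c$ such that $\inf(P)\in\mathbb{R}$.*
- (ii) *For every $k$, the cone $Z_k$ has only finitely many extreme rays on which $\Lambda$ does not vanish.*

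*Proof* Assume (ii), and let $S_k$ be the union of the supports of those rays. Each $\lambda\in Z_k$ belongs to the pointed polyhedral face formed by the elements of $Z_k$ supported in $\operatorname{supp}\lambda$. It is therefore a finite sum of extreme vectors, and we may write

$$\lambda=\lambda'+\lambda'',\qquad\lambda',\lambda''\ge0,\quad\operatorname{supp}\lambda'\subset S_k,\quad\Lambda\lambda''=0 .$$

This gives (E1), and also (E2) by (3.1). If $\inf(P)\in\mathbb{R}$, Theorem 3 yields $\inf(P)=\sup(D^\#)$. Since $\sigma_r$ is consistent, $\sum_t\lambda''_tr_t\ge0$. For $c\in X_k^*$, the dual can thus be restricted to multipliers supported in $S_k$. It is then a finite linear program, and its value is attained.

Assume now (i). We first show that $\Lambda(Z_k)$ spans a finite dimensional space. Otherwise it contains linearly independent $v_j$ with $\|v_j\|_k\le1$. They lie in $B_{T'}$ for some countable $T'\subset T$. Let $W:=\operatorname{span}B_{T'}$. By Lemma 3 there is $v=\sum_j\theta_jv_j\notin W$ with $\theta_j\ge0$. Take a linear form $\zeta$ on $X^*$ that vanishes on $W$ and satisfies $\zeta(v)=1$, and put

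$$r_t:=\max\{\zeta(a_t),0\},\qquad c:=-v.$$

The origin is feasible and every feasible $x$ satisfies $\langle v,x\rangle\le0$, so $\inf(P)=0$. But $\Lambda\lambda=v$ implies $\sum_t\lambda_tr_t\ge\zeta(v)=1$, which contradicts (i).

Suppose next that $\lambda^1,\lambda^2,\dots$ generate distinct extreme rays of $Z_k$, with $\|\Lambda\lambda^j\|_k=1$. Passing to a subsequence, we may assume that $\Lambda\lambda^j\to v\ne0$ in $X_k^*$. We may also assume that the characteristic functions of the sets $\operatorname{supp}\lambda^j$ converge pointwise to that of a set $T_\infty$.

No non-zero $\lambda\in Z_k$ is supported in $T_\infty$. Indeed, for all large $j$ we would have $\operatorname{supp}\lambda\subset\operatorname{supp}\lambda^j$. Then $\lambda^j-s\lambda\in Z_k$ for small $s>0$, and $\lambda^j$ would be a multiple of $\lambda$ by extremality.

Put $r_t:=0$ for $t\in T_\infty$. Every other index $t$ lies in only finitely many of the supports, so we can choose $r_t>0$ with

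$$\lambda_t^jr_t\le\frac{1}{j\,|\operatorname{supp}\lambda^j|}\quad\text{for all }j .$$

Every feasible $x$ satisfies $\langle\Lambda\lambda^j,x\rangle\le1/j$, and hence $\langle v,x\rangle\le0$. As the origin is feasible, $\inf(P)=0$ for $c:=-v$. By (i) there is $\lambda\in\mathbb{R}^{(T)}_+$ with $\Lambda\lambda=v$ and $\sum_t\lambda_tr_t=0$. This is a non-zero element of $Z_k$ supported in $T_\infty$, a contradiction. □
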